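# MFSEM: Mendelian Functional Structural Equation Models and the Identifiability of Gene Maps from Twin Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional structural equation model (FSEM) of Luo et al. (2019) couples the genetic effects of dizygotic (DZ) twins as though every pair shared exactly half of its genome. We replace this coupling by the one that meiosis produces, which leaves all covariance operators unchanged. We then ask whether the curves alone, without genotypes, reveal how the genetic covariance is laid out along the chromosomes. We assume additive Gaussian genetic effects, Gaussian environments, and crossovers without interference. For maps whose covariance density is analytic along each chromosome and has positive variance at a reference location, we give a complete answer. The law of a DZ pair identifies the map within this class, up to relabeling and reversing chromosomes, if and only if no chromosome has proportional covariance kernels at all of its loci. Thus a scalar trait never identifies its map, whereas a curve observed at two points can. We also construct indistinguishable maps explicitly, give sufficient conditions for smooth maps, and obtain a consistent estimator on compact analytic classes.

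**Keywords** Identifiability; Identity by descent; Inverse spectral problem; Landau–Zener transition; Twin functional data.

## 1 Introduction

Our starting point is a conceptual difficulty raised by Luo et al. (2019, Section 2.1). To extend the ACE twin model to curves, one needs a pair of smooth genetic processes whose correlation is one for monozygotic (MZ) twins and one half for DZ twins. Their FSEM, also used by Risk and Zhu (2021), takes this pair to be jointly Gaussian. Meiosis yields a different pair with the same covariances. DZ twins share random chromosome segments, so the cross-covariance of their curves varies between families, in a way that depends on where the genetic effects lie.

We ask whether this dependence can be inverted. *Does the distribution of twin curves determine the number of chromosomes, their lengths, and the covariance kernel contributed by every locus?*

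Three bodies of work bear on this question. First, linkage analysis and genome partitioning locate genetic variance by comparing phenotypic similarity with sharing measured at markers (Haseman and Elston, 1972; Goldgar, 1990; Visscher et al., 2006, 2007). We use their conditionally Gaussian model, but observe no markers. Second, Penrose (1938) showed that sibling phenotypes alone can reveal linkage between two graded characters. This is the closest genetic precedent, and it concerns a single pair of loci. Third, our problem turns out to be an inverse spectral problem with only one boundary condition available. One spectrum generally does not determine a Sturm–Liouville or Dirac operator, and the standard uniqueness theorems use two (Borg, 1946; Eckhardt et al., 2014). A family of spectra can help, as in the semiclassical reconstruction of a generic potential by Colin de Verdière (2011). In our setting both coefficients of the family are unknown, and the spectra of an unknown number of chromosomes are superposed without labels. We know of no earlier result that identifies a continuous polygenic map without markers.

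We work in a Mendelian FSEM (MFSEM) with additive Gaussian effects, Gaussian environments and no crossover interference. Covariance densities are smooth along the genome and have positive variance at a reference location. Call a chromosome *separable* if its loci have proportional kernels. We prove the following.

- DZ pairs alone identify the three ACE covariance operators and the total contribution of each chromosome.
- A separable chromosome can be deformed in infinitely many independent directions without changing any twin distribution.
- Among analytic maps, separability is the only obstruction: every nonseparable chromosome is identified up to reversal. This is the main result, and it needs no genericity condition.
- Three nondegeneracy conditions can replace analyticity. On compact analytic classes, a minimum distance estimator is consistent for maps with no separable chromosome.

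Section 2 defines MFSEM, Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The appendices contain the assumptions and all proofs.

## 2 Methods

### 2.1 Mendelian Functional Structural Equation Model

For twin $j$ in family $i$ and location $v\in V$, let

$$y_{ij}(v)=x_{ij}^T\beta(v)+r_{ij}(v),\qquad r_{ij}(v)=a_{ij}(v)+c_i(v)+e_{ij}(v).\tag{1}$$

As in FSEM, $c_i\sim\mathrm{GP}(0,\Sigma_c)$ and $e_{ij}\sim \mathrm{GP}(0,\Sigma_e)$ are independent of one another and of the genetic effects. The kernel $\Sigma_e$ may include measurement error.

A *map* consists of $K$ chromosomes $[0,\ell_k]$, measured in Morgans, and a covariance kernel $A_k(s)=A_k(s;v,v')$ at each locus $s\in[0,\ell_k]$. Put $\Sigma_{a,k}=\int_0^{\ell_k}A_k(s)\,ds$ and $\Sigma_a=\sum_k\Sigma_{a,k}$. Two maps are *equivalent* if they differ by relabeling chromosomes and by reversals $s\mapsto\ell_k-s$. Equivalent maps clearly produce the same data.

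Each of the four parental haplotypes carries an independent centered Gaussian random measure with independent increments. A segment $J$ of chromosome $k$ contributes a process with covariance $\frac12\int_JA_k$. From each parent, a child copies one of the two haplotypes, starting at random on each chromosome and switching at the points of a unit-rate Poisson process (Haldane, 1919). The effect $a_{ij}$ is the sum of the copied contributions. MZ twins share their meioses, and DZ twins have independent ones.

Given the meioses, each $a_{ij}$ is $\mathrm{GP}(0,\Sigma_a)$, and a DZ pair is jointly Gaussian with cross-covariance

$$\frac12\Sigma_a+\frac14\sum_{k=1}^K\int_0^{\ell_k}\{\epsilon_k(s)+\epsilon_k^*(s)\}A_k(s)\,ds.\tag{2}$$

Here $\epsilon_k(s)$ equals $1$ if the twins copy the same paternal haplotype at $s$, and $-1$ otherwise. The process $\epsilon_k^*$ is its maternal analogue. These are independent stationary telegraph processes that change sign at rate 2. Since they have mean zero, MFSEM and FSEM have the same second moments. They also have the same laws for MZ pairs and singletons.

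By the *DZ law* we mean the finite-dimensional distributions of $(r_{i1},r_{i2})$ for a DZ pair. Fix a reference location $v_0$, and write

$$\alpha_k(s)=A_k(s;v_0,v_0),\qquad T_k=\int_0^{\ell_k}\alpha_k.$$

Chromosome $k$ is *separable* if $A_k(s)/\alpha_k(s)$ does not depend on $s$. We often index loci by the cumulative variance $m=\int_0^s\alpha_k\in[0,T_k]$.

### 2.2 Spectral Representation

Let $w,w'$ be finite linear combinations of point evaluations. Write $A[w,w']$ for the corresponding bilinear form of a kernel, and $A[w]=A[w,w]$. For a function $g$ on one chromosome, let

$$\phi(g)=E\exp\Big\{i\int_0^\ell\epsilon(s)g(s)\,ds\Big\}.$$

By (2), the characteristic function of a DZ pair at $(w,w')$ is

$$\chi_0(w,w')\Big\{\prod_{k}\phi\big(\tfrac i4A_k[w,w']\big)\Big\}^2,\tag{3}$$

where $\chi_0$ is the Gaussian characteristic function with the same second moments. The product in braces is positive, so the DZ law determines it. Now $A_k[w+\sigma\delta_{v_0},w-\sigma\delta_{v_0}]=A_k[w]-\sigma^2\alpha_k$. By scaling and analytic continuation, the DZ law therefore determines, for each $w$, the entire function

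$$\Phi_w(z,\tau)=\prod_k\phi\big(z\alpha_k+\tau A_k[w]\big).\tag{4}$$

For real $g$, put $u(s)=E\cos\int_0^s\epsilon g$ and $\omega(s)=E\{\epsilon(s)\sin\int_0^s\epsilon g\}$. As in Kac (1974), the Markov property gives

$$u'=-g\omega,\qquad \omega'=gu-4\omega,\qquad (u,\omega)(0)=(1,0),\qquad \phi(g)=u(\ell).\tag{5}$$

For $g=z\alpha$, in the variable $m$ and with $p(m)=e^{4s(m)}$, this becomes

$$u_z'=-z\omega_z,\qquad (p\omega_z)'=zpu_z.\tag{6}$$

This is the equation of an acoustic horn with cross-section $p$, and the zeros of $\phi(z\alpha)$ are its resonant frequencies. A scalar trait supplies one spectrum per chromosome. A functional trait supplies curves of eigenvalues indexed by $\tau$.

### 2.3 Estimation Procedure

Suppose that $n$ DZ pairs are observed on a finite grid.

- Step (I): estimate $\beta$ and form the residuals.
- Step (II): compute the empirical characteristic function of the residual pairs.
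- Step (III): minimize its $L^2$ distance from (3), with standard Gaussian weight, over a parameter set $\mathcal P$ of maps and kernels $(\Sigma_c,\Sigma_e)$.

## 3 Identifiability and Asymptotic Properties

Model (1)–(2) is in force throughout. Appendix A states the assumptions in full. Briefly, (C1) requires smooth densities with $\alpha_k>0$, and (C2) requires analytic densities. The environmental kernels are unknown and may differ between the models being compared.

**Theorem 1.** *Among maps satisfying (C1), the DZ law determines $K$, the total length $\sum_k\ell_k$, the unordered list $\Sigma_{a,1},\dots,\Sigma_{a,K}$, and hence $\Sigma_a$, $\Sigma_c$ and $\Sigma_e$.*

Under FSEM, DZ pairs determine only $\Sigma_a+\Sigma_c+\Sigma_e$ and $\frac12\Sigma_a+\Sigma_c$. Theorem 1 is a marker-free counterpart, at the level of identification, of the sibling designs of Visscher et al. (2006, 2007). It holds for scalar traits too. The next theorem shows that scalar traits cannot resolve the layout within a chromosome.

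**Theorem 2.** *Let a map satisfy (C1).*

*(i) Consider a separable chromosome $A(s)=\alpha(s)\Sigma$. Let $\zeta>0$ be any of the infinitely many zeros of $\phi(z\alpha)$, and put*

$$P=1+\kappa\int_0^mpu_\zeta^2,\qquad Q=1+\kappa\int_0^mp\omega_\zeta^2,\qquad \tilde s(m)=s(m)+\frac12\log\frac{Q(m)}{P(m)}.\tag{7}$$

*Suppose that $P$, $Q$ and $\tilde s'$ are positive, as they are for small $|\kappa|$. Define $\tilde\alpha$ by $\tilde\alpha(\tilde s(m))=1/\tilde s'(m)$. Replacing $\alpha\Sigma$ by $\tilde\alpha\Sigma$ preserves the chromosome length and the laws of DZ pairs, MZ pairs and singletons. It preserves (C1), and also (C2) when that holds. For every $N$, composing such deformations gives an $N$-parameter family of distinct maps with the same laws.*

*(ii) If $V$ is finite and all $A_k(s;v,v)$ are positive, then every variance profile $A_k(\cdot\,;v,v)$ can be changed, other than by reversal, without changing the twin laws at any single location.*

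Formula (7) is the classical double commutation transformation, written for system (6); see Gladwell and Morassi (1995) for isospectral horns and Teschl (1998) for Dirac operators. Only its genetic interpretation is new. Part (ii) shows that pointwise twin distributions, on which the likelihood steps of FSEM are based, cannot locate the genetic variance. The joint distribution across locations can.

**Theorem 3.** *If two analytic maps, satisfying (C1) and (C2), have the same DZ law, then they have the same nonseparable chromosomes, counted with multiplicity and up to reversal. Consequently, a map is identified up to equivalence within this class if and only if none of its chromosomes is separable.*

Any departure from proportionality, however small, thus removes the whole ambiguity of Theorem 2. Chromosomes may have equal totals, repeated patterns or internal symmetries. Two locations $\{v_0,v\}$ already determine all the $\ell_k$ and $\alpha_k$, provided that every chromosome remains nonseparable when restricted to them.

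The proof follows the zeros of (4) to infinity in directions where $z\alpha_k+\tau A_k[w]$ changes sign along the chromosome. Such directions exist only for nonseparable chromosomes. Each sign change causes a weak Landau–Zener transition (Zener, 1932). Its main phase records the cumulative variance of the locus, and a logarithmic correction records the local density.

**Theorem 4.** *Let two smooth maps, satisfying only (C1), have the same DZ law. Suppose that chromosome $k$ of the first satisfies the following conditions.*

*(a) $T_k/T_l$ is irrational for every $l\ne k$.*

*(b) For some $w$, the ratio $A_k[w]/\alpha_k$ is constant on no interval.*

*(c) With loci indexed by $m$, there is no point at which all entries of $A_k(m)-A_k(T_k-m)$ vanish to infinite order.*

*Then the second map contains this chromosome, up to reversal.*

Theorem 4 shows that identification is not merely an effect of analytic continuation along the genome.

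**Corollary 1.** *Assume the finite grid and compact analytic class of (C3), and suppose that no true chromosome is separable. Almost surely, the estimator of Section 2.3 has $\hat K=K$ for large $n$, $\hat\Sigma_c\to\Sigma_c$ and $\hat\Sigma_e\to\Sigma_e$. After relabeling and reversal, $\hat\ell_k\to\ell_k$ and $\hat A_k(\hat\ell_k\,\cdot)\to A_k(\ell_k\,\cdot)$ uniformly on $[0,1]$.*

## 4 Examples

**Example 1.** Take a scalar trait with $\alpha\equiv1$ on a chromosome of length $3\pi/8\approx1.18$ Morgans. For $\zeta=2\sqrt2$, system (6) has the solution $u_\zeta=e^{-2m}(\cos2m+\sin2m)$, $\omega_\zeta=\sqrt2e^{-2m}\sin2m$, and $u_\zeta(3\pi/8)=0$. With $\kappa=1$,

$$\tilde s(m)=m+\frac12\log\frac{4+4m-\sin4m}{5+4m-\cos4m}.$$

Its derivative is $1+(1-\cos4m)/(2Q)-(1+\sin4m)/(2P)$, which is positive. The new density equals 2 at $m=0$ and is below $3/4$ at $m=\pi/4$. No number of twin pairs can distinguish it from the uniform density.

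**Example 2.** The simulations of Luo et al. (2019) use $\Sigma_a=\sum_{l=1}^2\lambda_l\psi_l\otimes\psi_l$, with $\psi_1=\sqrt2\sin2\pi v$ and $\psi_2=\sqrt2\cos2\pi v$. Place these components on one chromosome by setting $A(s)=\sum_l\lambda_lh_l(s)\psi_l\otimes\psi_l$, where $h_1,h_2$ are positive analytic probability densities. By Theorem 3, this map is identified among analytic maps exactly when $h_1\neq h_2$.

**Example 3.** Outside (C1), nonseparability is not enough. Take three copies of an asymmetric nonseparable block, separated by two stretches of unequal length on which $A=0$. Reversing each copy in place gives an inequivalent map with the same DZ law.

Indeed, system (5) for $(u,i\omega)$ has a symmetric coefficient matrix, so reversal transposes the propagator $M$ of the block. Generically $M^T=DMD^{-1}$ with $D=\mathrm{diag}(M_{21},M_{12})$, and $D$ commutes with the diagonal propagators of the empty stretches. The $(1,1)$ entry of the whole product is therefore unchanged, and by continuity this holds for every $M$. The construction parallels that of homometric sets (Rosenblatt and Seymour, 1982).

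## 5 Conclusions

In MFSEM, a functional phenotype carries information about gene location that its pointwise distributions do not. For analytic maps with positive reference variance, Theorem 3 says exactly when this information is complete.

These are identification and consistency results, and we prove no rate of convergence. The terms of (4) that we use carry a factor $e^{-2\sum_k\ell_k}$, so the proofs do not suggest a practical method at present sample sizes. Gaussian environments are also needed, since the method attributes all non-Gaussianity to segregation. Dominance, crossover interference, and an exact criterion for all smooth maps remain open.

## 6 Appendix A: Assumptions

**Assumption (C1).** The number $K\ge1$ and the lengths $\ell_k>0$ are finite. Each $A_k(s)$ is a symmetric positive semidefinite kernel, and $s\mapsto A_k(s;v,v')$ is $C^\infty$ on $[0,\ell_k]$ for all $v,v'$. Moreover, $\alpha_k>0$ on $[0,\ell_k]$, for a location $v_0$ common to the maps being compared.

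**Assumption (C2).** Each function $s\mapsto A_k(s;v,v')$ is real analytic on the closed interval $[0,\ell_k]$.

**Assumption (C3).** The set $V$ is finite, families are independent, the covariates are bounded, and $\hat\beta\to\beta$ almost surely. For a constant $M$, the set $\mathcal P$ consists of all parameters satisfying (C1) such that:

- $K\le M$, $\ell_k\in[1/M,M]$, $\alpha_k\ge1/M$, and $\|\Sigma_c\|,\|\Sigma_e\|\le M$;
- each $A_k(\ell_k\,\cdot)$ extends holomorphically, with norm at most $M$, to the open complex $1/M$-neighborhood of $[0,1]$.

The true parameter lies in $\mathcal P$.

REMARKS. No regularity in $v$ is assumed, so the theorems cover grids, curves and surfaces. Assumption (C3) is used only for Corollary 1.

## 7 Appendix B: Proofs

### 7.1 Preliminaries

A *trigonometric polynomial* is a finite sum of terms $ce^{i\theta R}$ with $\theta$ real. If it tends to zero as $R\to\infty$, it vanishes identically. For integers $q\ge0$, *almost all* means all outside a set of density zero. We use two further facts.

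**(F1)** A real vector space is not a finite union of zero sets of nonzero quadratic forms. To see this, restrict their product to a finite-dimensional subspace on which none of them vanishes identically.

**(F2)** Let $R_q$ be an arithmetic progression and $h$ a trigonometric polynomial. If $h(R_q)\to0$ along a set $\mathcal N$, then $h(R_q)=0$ for almost all $q\in\mathcal N$. Indeed, $h(R_q)$ is an analytic function on a torus, evaluated along a sequence equidistributed in a closed subgroup. On each component of the subgroup, this function either vanishes identically or has a null zero set. So the upper density of $\{q:0<|h(R_q)|\le\delta\}$ tends to zero with $\delta$.

Call a smooth real $g$ on $[0,\ell]$ *regular* if its zeros are simple and interior. Put $G(s)=\int_0^sg$. By (5), the argument $\vartheta$ of $u+i\omega$ satisfies $\vartheta'=g-2\sin2\vartheta$ and $\vartheta(0)=0$. Write $\Theta(g)=\vartheta(\ell)$. Then $\phi(g)=0$ exactly when $\Theta(g)\in\pi(\mathbb Z+\frac12)$, and

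$$|\Theta(g)-G(\ell)|\le2\ell,\qquad \Theta(Rg)=RG(\ell)+o(1)\ \text{ as } R\to\infty \text{ if $g$ is regular}.\tag{8}$$

For the second claim, note that $\vartheta-RG$ has derivative bounded by 2. Integration by parts then shows that $\int\sin2\vartheta=O(1/R)$ on every closed interval free of zeros of $g$.

### 7.2 Two Lemmas

Put $\varepsilon=R^{-1/2}$ and $L=R^{-1}\log R$. An *expansion* is a series $\sum_{l,j\ge0}F_{lj}(R)\varepsilon^lL^j$, with trigonometric polynomial coefficients, whose terms with $l+j<N$ approximate the function to $O(\varepsilon^N)$ for every $N$. The monomials $\varepsilon^lL^j$ have distinct orders of magnitude, and only finitely many exceed a given one. In particular, the coefficients are unique.

**Lemma 1.** *Let $g$ be regular and $T=G(\ell)$. Then $e^{2\ell}\phi(Rg)$ has an expansion. Its terms with $l=0$ sum to $\cos RT$, and its terms with $l=1$ sum to*

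$$2\sqrt\pi\,\varepsilon\sum_{s:\,g(s)=0}|g'(s)|^{-1/2}\cos\Big\{R(2G(s)-T)+\frac\pi4\operatorname{sgn}g'(s)+\frac{2L}{g'(s)}\Big\}.\tag{9}$$

*Proof.* We use the standard reduction to the Landau–Zener equation (cf. Colin de Verdière et al., 1999), and give the details for our scaling. Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_3=\mathrm{diag}(1,-1)$. Superscripts $d$ and $o$ denote diagonal and off-diagonal parts.

By (5), $\psi=e^{2s}(u+i\omega,u-i\omega)^T$ solves $\psi'=(iRg\sigma_3+2\sigma_1)\psi$. Hence $e^{2\ell}\phi(Rg)$ is half the sum of the entries of the propagator over $[0,\ell]$.

Cut $[0,\ell]$ into pieces, each containing one zero of $g$, in its interior. Consider a piece with zero $s_0$ and slope $\gamma=g'(s_0)>0$; negative slopes follow by complex conjugation. Use the smooth coordinate

$$y=\operatorname{sgn}(s-s_0)\{2G(s)-2G(s_0)\}^{1/2}\in[y_-,y_+].$$

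The system becomes $\psi'=(iRy\sigma_3+h\sigma_1)\psi$, where $h=2\,ds/dy$ and $h(0)=2\gamma^{-1/2}$.

*Reduction to constant coupling.* We seek $U=\sum_jR^{-j}U_j(y)$, with $U_0=I$, and a constant off-diagonal matrix $B=\sum_jR^{-j}B_j$, such that $\psi=UX$ gives $X'=(iRy\sigma_3+B)X$. This requires

$$U_j'=2iy\sigma_3U_{j+1}^o+h\sigma_1U_j-\sum_{l\le j}U_lB_{j-l}.$$

The diagonal part does not involve $B_j$, and it determines $U_j^d$ by integration. In the off-diagonal part, choose $B_j$ so that the equation holds at $y=0$. Division by $y$ then gives a smooth $U_{j+1}^o$. In particular, $B_0=h(0)\sigma_1$.

Truncating at $j=N$ leaves a residual $O(R^{-N})$. The propagators are uniformly bounded because $iRy\sigma_3$ is skew-Hermitian, so Duhamel's formula gives the same error for the propagator. If $g$ has no zeros, the construction with $y=(1+2|G|)^{1/2}$ and $B=0$ already proves the lemma.

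*The model equation.* With $\eta=y/\varepsilon$ and $C=\varepsilon B$, we have $dX/d\eta=(i\eta\sigma_3+C)X$. Put $\mu=-C_{12}C_{21}/2$. A formal solution is

$$Y(\eta)=H(\eta)\exp\{i\sigma_3(\eta^2/2+\mu\log|\eta|)\},\qquad H(\eta)=\sum_{j\ge0}H_j\eta^{-j},$$

where $H_{-1}=0$, $H_0=I$, and

$$jH_j^d=\tfrac i2C\sigma_3H_{j-1}^o(1-j+i\mu\sigma_3),\qquad 2i\sigma_3H_{j+1}^o=H_{j-1}^o(1-j+i\mu\sigma_3)-CH_j^d.$$

For $j\ge1$, $H_j$ is a polynomial in the entries of $C$ that vanishes at $C=0$.

Truncate at $j=N\ge3$, and let $X$ be the fundamental matrix with $X(0)=I$. For small $C$ and large $|\eta|$ we have $Y^{\pm1}=O(|\eta|^{1/4})$, and so $(Y^{-1}X)'=O(|\eta|^{1/2-N})Y^{-1}X$. Thus $Y^{-1}X$ has invertible limits at $\pm\infty$, uniformly in $C$. The model propagator from $\eta_-=y_-/\varepsilon$ to $\eta_+=y_+/\varepsilon$ is therefore

$$Y(\eta_+)S(C)Y(\eta_-)^{-1}+O(\varepsilon^{N-2}),$$

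with $S$ holomorphic near $C=0$. Differentiating the uniform limit at $C=0$ gives

$$S(C)=I+\int_{\mathbb R}e^{-i\sigma_3\eta^2/2}Ce^{i\sigma_3\eta^2/2}d\eta+O(|C|^2)=I+\sqrt\pi\begin{pmatrix}0&e^{-i\pi/4}C_{12}\\e^{i\pi/4}C_{21}&0\end{pmatrix}+O(|C|^2).$$

*Assembly.* To any prescribed order, the propagator over the piece is

$$E_+\,e^{iR\sigma_3y_+^2/2}\;R^{i\mu\sigma_3/2}S(C)R^{-i\mu\sigma_3/2}\;e^{-iR\sigma_3y_-^2/2}\,E_-^{-1}.$$

Here $E_\pm=U(y_\pm)H(\eta_\pm)|y_\pm|^{i\mu\sigma_3}=I+O(\varepsilon^2)$ are power series in $\varepsilon$. Also $\mu\log R=-\{2/\gamma+O(\varepsilon^2)\}L$, where the braces contain a polynomial in $\varepsilon$. So the propagator has an expansion.

Its $l=0$ part is $\exp(iR\sigma_3\int g)$, the integral being over the piece. Its $l=1$ part is off-diagonal, with $(2,1)$ entry

$$2\varepsilon\sqrt{\pi/\gamma}\,\exp\big[i\{\pi/4+2L/\gamma-R(y_-^2+y_+^2)/2\}\big]$$

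and the conjugate $(1,2)$ entry. Multiplying the pieces gives (9). ∎

For regular $g$ with $T>0$, let $\bar g(s)=g(\ell-s)$ and define a complex measure on slopes by

$$\nu_R(g)=\frac1T\sum_{h=g,\bar g}\ \sum_{s:\,h(s)=0}\exp\Big(2iR\int_0^sh\Big)\,\delta_{h'(s)}.\tag{10}$$

Both orientations are counted even if $g=\bar g$.

**Lemma 2.** *Let $g,\tilde g$ be regular functions on two chromosomes, with integrals $T,\tilde T>0$, and let $R_q=\pi(q+\frac12)/T$. Suppose that, for $q\in\mathcal N$, the functions $\phi(Rg)$ and $\phi(R\tilde g)$ have a common zero $\rho_q=R_q+o(1)$. Then, for almost all $q\in\mathcal N$,*

$$\cos R_q\tilde T=0\qquad\text{and}\qquad\nu_{R_q}(g)=\nu_{R_q}(\tilde g).$$

*Proof.* Lemma 1 gives $\cos R_q\tilde T\to0$ along $\mathcal N$, so (F2) proves the first claim. Discard the exceptional $q$.

Put $d=\rho_q-R_q$, and evaluate $\varepsilon$ and $L$ at $R_q$. Their values at $\rho_q$ are $\varepsilon(1+\varepsilon^2d)^{-1/2}$ and $\{L+\varepsilon^2\log(1+\varepsilon^2d)\}/(1+\varepsilon^2d)$. By Lemma 1, the equation $\phi(\rho_qg)=0$ reads

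$$d=T^{-1}\arcsin\{\varepsilon\sin(R_qT)\,Z_N\}+O(\varepsilon^N),$$

where $Z_N$ is a convergent power series in $(\varepsilon,L,d)$ whose coefficients are trigonometric polynomials in $R_q$. The first term on the right has Lipschitz constant $O(\varepsilon)$ in $d$, so iteration gives an expansion of $d$. Since $\sin(R_qT)e^{-iR_qT}=-i$, formula (9) shows that its $l=1$ part is

$$-i\sqrt\pi\,\varepsilon\int|\gamma|^{-1/2}\exp\Big(\frac{i\pi}4\operatorname{sgn}\gamma+\frac{2iL}\gamma\Big)\,\nu_{R_q}(g)(d\gamma).$$

The same number $d$ has the corresponding expansion formed from $\tilde g$.

Compare the two expansions, taking monomials in decreasing order of magnitude. At each stage the difference of coefficients tends to zero along the remaining $q$, so by (F2) it vanishes for almost all of them. Let $J$ be the number of distinct slopes occurring in (10) for $g$ and $\tilde g$; it does not depend on $q$. After finitely many stages, the coefficients of $\varepsilon L^j$ agree for all $j<J$. These equalities form a nonsingular Vandermonde system in the numbers $1/\gamma$, so the two measures agree. ∎

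### 7.3 Proof of Theorem 1

For $t\ge0$, the functions $\alpha_k+tA_k[w]$ are positive. Lemma 1 gives

$$\Phi_w(R,Rt)=e^{-2\sum_k\ell_k}\prod_k\cos\{R(T_k+t\Sigma_{a,k}[w])\}+o(1).$$

The trigonometric polynomial on the right is therefore identified. Its value at zero gives $\sum_k\ell_k$. Its first positive zero gives the largest of the numbers $T_k+t\Sigma_{a,k}[w]$. Dividing by that cosine and repeating recovers all these numbers, and $K$.

Dividing by $t$ and letting $t\to\infty$ identifies the multiset $\{\Sigma_{a,k}[w]\}_k$. For two maps with the same DZ law, (F1) shows that one permutation matches these multisets for all $w$. Polarization gives the kernels. The second moments then give $\Sigma_c$ and $\Sigma_e$. ∎

### 7.4 Proof of Theorem 2

(i) By (8), $\phi(z\alpha)$ has arbitrarily large zeros. Write $u=u_\zeta$ and $\omega=\omega_\zeta$. For any $z$, put $I=\int_0^mpuu_z$ and $J=\int_0^mp\omega\omega_z$. Differentiation and (6) give

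$$pu\omega_z=zI-\zeta J,\qquad p\omega u_z=\zeta I-zJ,\qquad \kappa pu\omega=\zeta(P-Q).$$

Let $X=Pu_z-\kappa uI$ and $Y=Q\omega_z-\kappa\omega J$. Then

$$X'=-zP\omega_z+\kappa\zeta\omega I,\qquad (pY)'=zpQu_z-\kappa\zeta puJ.$$

Substituting the three identities yields

$$QX'-Q'X=-zPY,\qquad P(pY)'-P'pY=zpQX.$$

Hence $\tilde u_z=X/Q$ and $\tilde\omega_z=PY/Q^2$ solve (6) with $\tilde p=pQ^2/P^2=e^{4\tilde s}$, starting from $(1,0)$.

At $m=T$ we have $u=0$, and so $P=Q$. Thus $\tilde s(T)=\ell$ and $\tilde u_z(T)=u_z(T)$, that is, $\phi(z\tilde\alpha)=\phi(z\alpha)$ for all $z$. Also $\int\tilde\alpha=T$, so $\Sigma_a$ is unchanged. By (3), so are all the twin laws. The construction preserves smoothness and analyticity.

The derivative of $\tilde s$ in $\kappa$ at zero is $-pu_\zeta\omega_\zeta/(2\zeta)$. The functions $pu_\zeta\omega_\zeta$ are bounded by $e^{4\ell}$, while their derivatives at $m=0$ equal $\zeta$, which is unbounded. They therefore span an infinite-dimensional space. Choose $N$ independent ones and compose the corresponding deformations, which is possible because each preserves all the zeros. The resulting family has injective differential at the origin, so it is injective nearby.

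(ii) Apply (i) to each scalar density $\alpha_{kv}=A_k(\cdot\,;v,v)$, obtaining $\tilde\alpha_{kv}$. Replace $A_k(s;v,v')$ by $h_{kv}(s)h_{kv'}(s)A_k(s;v,v')$, where $h_{kv}=(\tilde\alpha_{kv}/\alpha_{kv})^{1/2}$. This kernel is positive semidefinite and has the required diagonal. ∎

### 7.5 Proof of Theorem 3

Fix $w$, and fix a chromosome of either map on which $A[w]/\alpha$ is not constant. Let $T$ be its value of $\int\alpha$. On every chromosome of both maps put $b=A[w]-\lambda\alpha$, with the constant $\lambda$ chosen so that $\int b=0$ on the fixed chromosome.

Call a chromosome *balanced* if $\int b=0$. For either orientation of a chromosome, regard $f=b/\alpha$ as a function of $m$, and put $F(m)=\int_0^mf$. Let $\mathcal C$ and $\tilde{\mathcal C}$ be the sets of balanced chromosomes, in the two maps, with $\int\alpha=T$ and $f\not\equiv0$. Put $R_q=\pi(q+\frac12)/T$.

**Step 1: matching the eigenvalue curves.** Differentiating the equation for $\vartheta$ shows that $\partial_z\Theta(z\alpha_k+\tau b_k)>0$. Together with (8), this shows that

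$$\Theta(z\alpha_k+\tau b_k)=\pi(q+\tfrac12),\qquad q\in\mathbb Z,$$

defines an analytic function $z=z_{kq}(\tau)$ on $\mathbb R$. These functions give all the real zeros in $z$ of $\phi(z\alpha_k+\tau b_k)$, and the zeros are simple.

There are countably many such functions in the two maps. Choose $\tau_0$ at which no two distinct ones agree. By (4), the product $\prod_k\phi(z\alpha_k+\tau_0b_k)$ is the same for both maps. Counting multiplicities of zeros gives a bijection between the pairs $(k,q)$ of the two maps, under which matched functions are identical. By (8), $z_{kq}$ is bounded exactly when $k$ is balanced. So curves of balanced chromosomes are matched with curves of balanced chromosomes.

For $k\in\mathcal C$, let $\mathcal N_{kk'}$ be the set of $q\ge0$ for which $z_{kq}$ is matched with a curve of chromosome $k'$ of the second map. Call $t\neq0$ *admissible* if $g_t=\alpha+tb=\alpha(1+tf)$ is regular on every chromosome of both maps. By (C2), only finitely many $t$ are excluded.

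Let $t$ be admissible or zero. Since $z_{kq}$ is bounded, the equation $\rho=z_{kq}(t\rho)$ has a solution $\rho_q$. By (8), $\rho_q=R_q+o(1)$. For $q\in\mathcal N_{kk'}$, it is a zero of $\phi(Rg_t)$ on both chromosomes. Lemma 2 gives

$$\cos R_q\tilde T_{k'}=0,\qquad\nu_{R_q}(g_{k,t})=\nu_{R_q}(\tilde g_{k',t})\qquad\text{for almost all }q\in\mathcal N_{kk'}.\tag{11}$$

**Step 2: if $\mathcal N_{kk'}$ does not have density zero, then $k'\in\tilde{\mathcal C}$.** Put $y=-1/t$. The zeros of $g_t$ are the roots of $f(m)=y$, and their slopes with respect to $s$ are $\gamma=t\alpha^2f'(m)$. Integrating $\operatorname{sgn}(t\gamma)$ against $\nu_{R_q}(g_{k,t})$ gives

$$\Psi_q(y)=\frac1T\sum_{\text{orientations}}\ \sum_{m:\,f(m)=y}\operatorname{sgn}f'(m)\,\exp\{2iR_q(m-F(m)/y)\}.$$

Define $\tilde\Psi_q$ in the same way from $\nu_{R_q}(\tilde g_{k',t})$.

Both functions are analytic on each of the finitely many intervals of admissible levels $y$. In each interval, choose a point at which none of the countably many differences $\Psi_q-\tilde\Psi_q$ has an isolated zero. Apply (11) at these finitely many points. We obtain a single $q$ such that $\cos R_q\tilde T_{k'}=0$ and $\Psi_q=\tilde\Psi_q$ at all admissible levels.

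We now read $T$ from the jumps of $\Psi_q$. For each excluded level $y^*$, including $y^*=0$, define

$$\Psi_q(y^*\pm)=\lim_{X\to\infty}\frac1X\int_X^{2X}\Psi_q(y^*\pm1/\xi)\,d\xi.$$

As $y\to y^*$ from either side, each root tends to a root $m^*$ of $f=y^*$. If $y^*\ne0$, its exponential factor converges to a value depending only on $m^*$.

If $y^*=0$, then $F(m)=F(m^*)+o(y)$, because $f$ is monotone between $m^*$ and $m$. The averaged limit of the factor is then $e^{2iR_qm^*}\mathbf 1\{F(m^*)=0\}$. In both cases the limit is the same on the two sides. It equals $1$ at $m^*=0$. It equals $-1$ at $m^*=T$, since $F(T)=0$ and $\cos R_qT=0$.

As $y$ increases through $y^*$, the number of roots near $m^*$, counted with the sign of $f'$, is unchanged if $m^*$ is interior. It rises by one if $m^*=0$ and falls by one if $m^*=T$. Each end of each orientation thus contributes a jump of $1/T$, and the jumps of $\Psi_q$ sum to $4/T$.

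If $f\equiv0$ on $k'$, then $\tilde\Psi_q=0$, a contradiction. Otherwise the same count gives $4/\tilde T_{k'}$. Hence $\tilde T_{k'}=T$ and $k'\in\tilde{\mathcal C}$.

**Step 3: recovering the loci.** Step 2 also applies with the maps interchanged. On $\mathcal C\cup\tilde{\mathcal C}$ we have $z_{kq}(0)=R_q+o(1)$, so curves matched between these sets have the same index $q$ when $q$ is large. For almost all $q$, the bijection therefore takes $\mathcal C\times\{q\}$ onto $\tilde{\mathcal C}\times\{q\}$. By (11), for each admissible $t$,

$$\sum_{k\in\mathcal C}\nu_{R_q}(g_{k,t})=\sum_{k'\in\tilde{\mathcal C}}\nu_{R_q}(\tilde g_{k',t})\qquad\text{for almost all }q.\tag{12}$$

Each root $m$, on each oriented chromosome, contributes $T^{-1}e^{2iR_q\theta}\delta_\gamma$, where $\theta=m+tF(m)$. Locally, $m$ and $\theta$ are smooth functions of $t$. Let dots denote derivatives in $t$. From $1+tf(m)=0$ we get $\dot\theta=F(m)$ and $\ddot\theta=-1/\{t^3f'(m)\}$. Therefore

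$$m=\theta-t\dot\theta,\qquad \alpha(m)^2=-\gamma t^2\ddot\theta.\tag{13}$$

Discard every $t$ at which, for some two roots and some integer $j$, the function $\theta_1-\theta_2-jT$ has a zero of finite order. Such zeros are isolated, so only countably many $t$ are discarded. Call the other admissible values, and their levels $y=-1/t$, *retained*.

At a retained $t$, the equality $\theta_1-\theta_2=jT$ forces the derivatives of $\theta_1$ and $\theta_2$ to agree. By (13), $m_1-m_2=jT$. Both roots lie in $(0,T)$, so $j=0$ and $m_1=m_2$. If also $\gamma_1=\gamma_2$, then (13) shows that the two values of $\alpha$ agree.

Now fix a root with data $(\theta,\gamma)$. Take the mass at $\gamma$ in (12), multiply by $e^{-2iR_q\theta}$, and average over $q$. The mean of $e^{2iR_q\Delta}$ is zero unless $\Delta\in T\mathbb Z$. So the two sides contain equally many roots with these data. We conclude:

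(∗) *At every retained level $y$, the multiset of pairs $(m,\alpha(m))$ with $f(m)=y$ is the same for the oriented members of $\mathcal C$ and of $\tilde{\mathcal C}$.*

All these functions $f$ are analytic and nonconstant. Hence, for all but countably many $m$, every value $f(m)$ is a retained level, and the multisets of values $(f(m),\alpha(m))$ agree. Choose such an $m$ at which no two distinct functions $(f,\alpha)$ take the same value. The multisets of functions $(f,\alpha)$ then agree. Finally, $s(m)=\int_0^m1/\alpha$ and $A[w]=\alpha(f+\lambda)$.

The fixed chromosome was arbitrary. Thus every triple $(\ell,\alpha,A[w])$ with $A[w]/\alpha$ nonconstant occurs equally often in the two maps, up to reversal.

**Step 4: recovering the kernels.** On a nonseparable chromosome, the $w$ for which $A[w]/\alpha$ is constant lie in the zero set of a nonzero quadratic form. For every $w$ outside these finitely many sets, Step 3 gives a length-preserving bijection between the nonseparable chromosomes, with a choice of orientations, that matches the functions $A[w]$.

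There are finitely many such bijections. Any one that fails to match the kernels can match $A[w]$ only on the zero set of a nonzero quadratic form. By (F1), some bijection matches the kernels. This proves the first assertion.

If no chromosome is separable, then Theorem 1, which identifies $K$, shows that the maps are equivalent. If one is separable, Theorem 2 gives infinitely many analytic maps with the same DZ law, and only finitely many of them are equivalent to the original. ∎

### 7.6 Proof of Theorem 4

By Theorem 1 and (a), the second map has exactly one chromosome $k'$ with $\tilde T_{k'}=T_k=T$, and its other totals are irrational multiples of $T$. Take $w$ as in (b), and choose $\lambda$ so that $k$ is balanced.

Step 1 above used (C2) only to count the inadmissible $t$. By Sard's theorem, the admissible $t$ now form an open set of full measure. The first part of (11) shows that $\mathcal N_{kl}$ has density zero for $l\ne k'$. So (12) holds with $\mathcal C=\{k\}$ and $\tilde{\mathcal C}=\{k'\}$. The derivation of (∗) from (12) used only smoothness, and almost every level is retained.

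By (b), the set $\{f'\ne0\}$ is open and dense. Hence $f(m)$ and $f(T-m)$ are both retained for a dense set of $m$. By (∗) and continuity, the unordered pair $\{A(m)[w],A(T-m)[w]\}$ is the same on $k$ and $k'$ for every $m$. For any $w'$, the combination $w'+\sigma w$ satisfies (b) for all but countably many $\sigma$. Letting $\sigma\to0$ extends the conclusion to $w'$.

It follows that $A(m)+A(T-m)$ is the same on both chromosomes. By (F1), the differences $D(m)=A(m)-A(T-m)$ satisfy $\tilde D(m)=\pm D(m)$ at each $m$. By (c), at each point some entry of $D$ is nonzero or has a zero of finite order. Smoothness of that entry of $\tilde D$ makes the sign constant on a punctured neighborhood. The sign is therefore constant on $[0,T]$, wherever $D\ne0$. The kernels thus agree up to reversal as functions of $m$, and $s(m)=\int_0^m1/\alpha$ completes the proof. ∎

### 7.7 Proof of Corollary 1

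By Montel's theorem, $\mathcal P$ is compact for the stated mode of convergence. The characteristic function (3) is continuous in the parameter. By (C3), the empirical characteristic function of the residuals converges pointwise to the true one almost surely, and hence in the weighted $L^2$ norm. Every limit point of the estimators therefore has the true DZ law. By Theorems 1 and 3, it has the true environmental kernels and a map equivalent to the true one. ∎
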